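# Verifying Low Rank Takes Polynomially Fewer Entries than Matrix Completion

Claude

*Autonomous unpublished manuscript*

***Abstract*—Completing a matrix of rank $r$ takes on the order of $r$ observed entries per column. The converse problem is to establish, from the observed entries, that the matrix has rank $r$ in the first place. The known converse theorem assumes generic data and uses at least as many entries as completion. We show that verification is polynomially cheaper, and we find the exact exponent.**

Let $X$ be an arbitrary $d\times N$ matrix with bounded entries, where $d\le N\le r^2d$ and $d$ is large compared with $r$. Up to factors logarithmic in $r$, a random sample of $(r^2d/N)^{1/3}$ entries per column is necessary and sufficient to decide whether $X$ has rank at most $r$ or is far from every such matrix. For square matrices this is $r^{2/3}$. No genericity, incoherence or conditioning is assumed. When $X$ does have rank $r$, the same sample yields estimates of all its singular values, although it may reveal almost nothing about the missing entries. The proof rests on a new structure theorem: every bounded rank-$r$ matrix is close to the sum of a matrix with $e^a$ distinct rows and a matrix with $e^b$ distinct columns, as soon as $ab$ is of order $r\log^2 r$.

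## I. Introduction

Ratings, pixel intensities and survey answers are bounded quantities that often arrive in large arrays with most entries missing. Low-rank matrix completion (LRMC) fills in such an array under the hypothesis that its rank is small [1]. Its basic quantitative question is the following.

**Problem 1 (Completion).** *Given that a bounded matrix $X$ has rank at most $r$, how many random entries are needed to approximate $X$?*

For a $d\times N$ matrix with $d\le N$, the answer at any fixed accuracy is of order $r$ entries per column [2–4].

Pimentel-Alarcón and Nowak [5] pointed out that the rank hypothesis itself needs to be checked, since a low-rank matrix may fit the observed part of a matrix of high rank. They proved that this almost surely does not happen if $X$ is generic and the sampling pattern is rich enough. Their argument collects enough entries to leave finitely many completions, and then checks these against one more observation. Verification is thus obtained as a by-product of completion. We ask what it costs on its own, and we drop genericity, which excludes all quantized data.

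**Problem 2 (Verification).** *Given only that $X$ is bounded, how many random entries are needed to decide whether $X$ has rank at most $r$ or is far from every matrix of rank at most $r$?*

The gap between the two alternatives is unavoidable. Without genericity, one unobserved entry can change the rank [5].

Several earlier results bear on Problem 2. Saade, Krzakala and Zdeborová [6] use statistical physics to argue that the rank of a random low-rank matrix can be detected from order $r\sqrt{dN}$ entries. Closest to our work, Khetan and Oh [7] estimate the Schatten $k$-norm of a square matrix from order $r^{1-2/k}$ entries per column, and recover the spectrum from these norms. They assume that the matrix is incoherent and has rank $r$, and their exponent tends to $1$ as more norms are used. Balcan, Li, Woodruff and Zhang [8] test rank in a different model, where the tester chooses which entries to see.

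Neighboring problems suggest that little can be saved. For discrete distributions [9], matrices in Gaussian noise [10] and quantum states [11, 12], learning the sorted probabilities or the spectrum is easier than learning the whole object by only polylogarithmic factors.

For bounded matrices we find a polynomial saving. In the usual regime where the dimensions grow with the rank fixed, the answer to Problem 2 is $(r^2d/N)^{1/3}$ entries per column, up to powers of $\log r$.

### Organization of the paper

Section II gives the model and the three theorems. Section III explains their meaning and the origin of the exponent. Section IV constructs the test, and Section V contains the proofs.

## II. Model and main results

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, $\langle\cdot,\cdot\rangle$ for the trace inner product, and $|\cdot|$ for Euclidean length. For $d\times N$ matrices put
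$$\|Z\|_{\rm rms}=\frac{\|Z\|_F}{\sqrt{dN}},\qquad \operatorname{dist}_r(X)=\min_{\operatorname{rank}(Y)\le r}\|X-Y\|_{\rm rms}.$$
Let $\mathcal M_r$ be the set of $d\times N$ matrices with rank at most $r$ and entries in $[-1,1]$. Our assumptions are these.

> **(A1)** $X$ is a fixed matrix in $[-1,1]^{d\times N}$, with $r\ge2$ and $d\le N\le r^2d$.
>
> **(A2)** Each entry belongs to the observed set $\Omega$ independently, with a known probability $p$.

Thus $\ell=pd$ is the expected number of observations per column. Its critical value is
$$\kappa=(r^2d/N)^{1/3}\in[1,r^{2/3}].$$

Algorithm 1 in Section IV uses the observed entries to declare certain matrices $Y\in\mathcal M_r$ to be *witnesses*. Our main result is a converse theorem for witnesses.

**Theorem 1.** *There are absolute constants $C,c>0$ with the following property. Let **A1** and **A2** hold, let $0<\epsilon\le1$, and suppose that*
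$$\ell\ \ge\ C\epsilon^{-8}\,\kappa\log r, \tag{1}$$
$$\log d\ \ge\ C\epsilon^{-4}(rN/d)^{2/3}\log r. \tag{2}$$
*Then with probability at least $1-1/d$:*

*(i) If $\operatorname{rank}(X)\le r$, or more generally if $X$ is within rms distance $c\epsilon^2$ of $\mathcal M_r$, then a witness exists.*

*(ii) For every witness $Y$ there are orthogonal matrices $U,V$ such that $\|X-UYV\|_{\rm rms}\le\epsilon$. In particular, $\operatorname{dist}_r(X)\le\epsilon$.*

So Problem 2 is solved by accepting exactly when a witness exists. By Mirsky's inequality, a witness also supplies the singular values of $X$:
$$\sum_i\big(\sigma_i(X)-\sigma_i(Y)\big)^2\le\epsilon^2dN.$$
Condition (2) holds for all large $d$ once $r$ and $\epsilon$ are fixed.

The next theorem shows that $\kappa$ is the right value, even for sign matrices and even against alternatives that are almost entirely noise.

**Theorem 2.** *For every $\eta\in(0,1)$ there are $c_\eta>0$ and $r_\eta$ with the following property. Fix $r\ge r_\eta$ and $\gamma\in[1,r^2]$, put $\kappa=(r^2/\gamma)^{1/3}$, and fix*
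$$0<\ell\le c_\eta\,\kappa/\log^2r.$$
*Let $d\to\infty$ with $N/d\to\gamma$. There are random matrices $X_0,X_1\in\{\pm1\}^{d\times N}$ such that $\operatorname{rank}(X_0)\le r$ always, $\operatorname{dist}_r(X_1)\ge1-\eta$ with probability tending to $1$, and the laws of their observations under **A2** are within total variation distance $1/r+o(1)$.*

Below this level, therefore, no test does appreciably better than a coin toss.

Theorem 1 depends on a deterministic fact. We identify a partition of the rows, or of the columns, with the orthogonal projection that averages over its cells.

**Theorem 3.** *There is an absolute constant $C_1\ge1$ with the following property. Let $d,N$ be arbitrary, $r\ge2$ and $Y\in\mathcal M_r$. If $a,b,\delta>0$ satisfy*
$$ab\ \ge\ C_1\delta^{-4}\,r\log^2r,$$
*then there are a row partition $Q$ with at most $e^a$ cells and a column partition $P$ with at most $e^b$ cells such that*
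$$\|(I-Q)Y(I-P)\|_{\rm rms}\le\delta.$$

Equivalently, $Y$ is within $\delta$ of $QY(I-P)+YP$. The first term has at most $e^a$ distinct rows, and the second has at most $e^b$ distinct columns. Clustering only one side can require $e^{\Omega(r)}$ cells. With both sides, $e^{O(\sqrt r\log r)}$ cells suffice for fixed $\delta$.

## III. What do these results tell us?

For large $r$, Theorem 1 operates where neither fitting nor completing the data is informative.

**Example 1.** *If every column has at most $r$ observed entries, then any $r$-dimensional subspace in general position fits all of them, whatever their values.*

**Example 2.** *Divide the rows into $r$ equal groups, and let each column carry one independent random sign per group. This matrix lies in $\mathcal M_r$. A given sign is seen with probability at most $\ell/r$, so every completion has expected mean squared error at least $1-\ell/r$.*

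A witness therefore need not resemble $X$ entry by entry, which explains the rotations in Theorem 1. A pilot sample can establish that a low-rank model is appropriate long before the model can be learned. For instance, [5, Theorem 2] uses about $rd$ columns with order $\max\{r,\log d\}$ entries each, and reaches an exact conclusion for generic data. For that shape, order $r^{1/3}\log r$ entries per column give our approximate conclusion for all bounded data.

Here is the origin of the exponent, for square matrices and ignoring logarithms. With $\ell$ entries per column, we can estimate the block averages of $X$ over all partitions into $e^{\ell}$ cells. Each column also supplies $\ell^2$ *pairs* of entries. As in [13, 14], pairs give access to quadratic statistics of vectors that cannot themselves be estimated. They determine the $r$-dimensional compressions of $XX^{\mathsf T}$ over all partitions into $e^{\ell^2/r}$ cells, and likewise for $X^{\mathsf T}X$. By Theorem 3, these two kinds of information account for all of a bounded rank-$r$ matrix once $\ell\cdot\ell^2/r\ge r$.

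Theorem 3 also has a meaning in communication complexity. Two parties who hold an independent uniform row and column of $Y\in\mathcal M_r$ can estimate their entry in mean square by exchanging $O(\sqrt r\log r)$ bits. It is akin to Lovett's bound for Boolean matrices [15] and Sanyal's bound on the Fourier dimension of Boolean functions [16], but it applies to all bounded real matrices.

## IV. A test for Problem 2

Put $\delta=c\epsilon^2\le1/2$, where $c$ is chosen at the end of the proof of Theorem 1. Define
$$m=C_1\delta^{-4}\kappa N\log r,\qquad q=\frac m{dN},\qquad E_1=\frac{rd\log r}{\delta^{2}\kappa},\qquad E_2=\delta^2m.$$
Using $\kappa^3=r^2d/N$ and $\kappa\le r$, one checks that
$$d\le E_1\le E_2,\qquad \frac{E_1E_2}{dN}=C_1\delta^{-4}r\log^2r,\qquad (\delta^{-3}r\log r)NE_1\le\delta^2m^2. \tag{3}$$
By (1) we have $p\ge2q$. Randomly thinning and splitting $\Omega$ therefore gives two independent samples $\Omega_1,\Omega_2$, each of rate $q$.

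**Finite families.** A row partition has *cost* $E$ if it has at most $e^{E/d}$ cells, and a column partition has cost $E$ if it has at most $e^{E/N}$ cells. There are at most $e^E$ partitions of each kind. A *row frame* is a matrix $F\in\mathbb R^{d\times r}$ such that $\|F\|\le1$, all rows have squared length at most $r/(\delta^2d)$, and $F=QF$ for some row partition $Q$ of cost $E_1$.

Fix the following nets, each contained in the set it covers:

- for each pair $Q,P$ of cost $2E_2$, a $\frac12$-net $\mathcal H(Q,P)$ of $\{H=QHP:\|H\|_{\rm rms}\le1\}$ in rms norm;
- a $\delta$-net $\mathcal F$ of the row frames in operator norm, built separately for each partition;
- a $\frac12$-net $\mathcal N$ of $\{M\in\mathbb R^{r\times r}:\|M\|\le1\}$ in operator norm.

For fixed partitions, these sets lie in unit balls of dimensions at most $e^{4E_2/d}$, $re^{E_1/d}$ and $r^2$. Since $E_2/d=C_1\delta^{-2}(rN/d)^{2/3}\log r$, condition (2) and the volume bound let us give each such net at most $e^{d/2}$ points. Writing $\mathcal H$ for the union of the $\mathcal H(Q,P)$, we obtain
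$$|\mathcal H|\le e^{5E_2},\qquad|\mathcal F|\,|\mathcal N|\le e^{2E_1}. \tag{4}$$

**Statistics.** For $H\in\mathcal H$, $F\in\mathcal F$ and $M\in\mathcal N$, define
$$\theta_0(Z)=\|Z\|_{\rm rms}^2,\qquad\theta_H(Z)=\frac{\langle H,Z\rangle}{dN},\qquad\theta_{F,M}(Z)=\frac{\operatorname{tr}(MF^{\mathsf T}ZZ^{\mathsf T}F)}{dN}.$$
Let $[x]_\tau$ denote $x$ clipped to $[-\tau,\tau]$, and put
$$\operatorname{av}_v(H)=\frac1m\sum_{(i,j)\in\Omega_2}[H_{ij}]_{v/\delta}\,X_{ij}.$$
We estimate the first two statistics of $X$ by $\hat\theta_0=m^{-1}\sum_{\Omega_2}X_{ij}^2$ and $\hat\theta_H=\operatorname{av}_1(H)$.

For the third, let $f_i\in\mathbb R^r$ be $\sqrt d$ times the $i$th row of $F$, let $\xi_{ij}$ be the indicator of $\Omega_1$, and set
$$\Lambda=6qd+10\delta^{-3}r\log r,\qquad S_j=\sum_i\xi_{ij}X_{ij}f_i .$$
Call column $j$ *good* if $\|\sum_i\xi_{ij}f_if_i^{\mathsf T}\|\le\Lambda$, and *bad* otherwise. Call $F$ *admissible* if at most $\delta N$ columns are bad. Define
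$$H^{F,M}_{ij}=\mathbf 1\{j\text{ good}\}\,\frac{f_i^{\mathsf T}MS_j}{qd},\qquad\hat\theta_{F,M}=\operatorname{av}_{2\Lambda N/m}(H^{F,M}).$$

*Column frames* $F'$, their net, their statistics and estimates, and their admissibility are defined in the same way for $X^{\mathsf T}$. The roles of $d$ and $N$ are exchanged, while $m,q,E_1,E_2$ keep their values.

**Algorithm 1: Decide whether $Y\in\mathcal M_r$ is a witness.**

1. Apply Theorem 3 with $(a,b)=(E_1/d,E_2/N)$ to get $Q_1,\tilde P$, and with $(a,b)=(E_2/d,E_1/N)$ to get $\tilde Q,P_1$. Let $Q_2$ be the common refinement of $Q_1,\tilde Q$, and $P_2$ that of $P_1,\tilde P$. Both have cost $2E_2$.
2. Let $F^\circ\in\mathbb R^{d\times r}$ consist of an orthonormal basis of the column space of $Q_1Y$, padded with zero columns. Replace its rows of squared length above $r/(\delta^2d)$ by zero. The result is a row frame. Choose $F\in\mathcal F$ within $\delta$ of it. Obtain a column frame $F'$ from $P_1Y^{\mathsf T}$ likewise.
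3. Declare $Y$ a witness if $F,F'$ are admissible and $|\hat\theta-\theta(Y)|\le120\delta$ for each of the statistics $\theta_0$, $\theta_H$, $\theta_{F,M}$, $\theta_{F',M}$ with $H\in\mathcal H(Q_2,P_2)$ and $M\in\mathcal N$.

The choices in Steps 1 and 2 depend on $Y$ alone. The next lemma allows us to search over $Y$ without overfitting.

**Lemma 1.** *With probability $1-O(e^{-\delta d/6})$, we have $|\hat\theta-\theta(X)|\le114\delta$ simultaneously for $\theta_0$, all $\theta_H$, and all statistics of admissible frames in the two nets. Any one fixed frame is admissible with probability at least $1-e^{-\delta d/6}$.*

## V. Proofs

### A. The structure theorem

Let $g\in\mathbb R^N$ and $h\in\mathbb R^d$ be standard Gaussian vectors. Consider the two norms
$$w_1(Z)=\frac{\mathbb E\|Zg\|_\infty}{\sqrt N},\qquad w_2(Z)=\frac{\mathbb E\|Z^{\mathsf T}h\|_\infty}{\sqrt d}$$
on $d\times N$ matrices. They measure the Gaussian widths of the rows and of the columns. In the next proof, the extraction of the linear Hermite term is the device behind Pisier's logarithmic bound on the $K$-convexity constant [17].

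**Lemma 2.** *Let $Y\in\mathcal M_r$ and $n_0=\lceil\log_2r\rceil$. If $\alpha,\beta>0$ and $\alpha\beta\ge n_0\sqrt r$, then $Y=Z_1+Z_2$ with $w_1(Z_1)\le\alpha$ and $w_2(Z_2)\le\beta$.*

*Proof.* The sums $Z_1+Z_2$ in question form a compact convex set with support function $\alpha w_1^*+\beta w_2^*$, where stars denote dual norms. Fix $W\in\mathbb R^{d\times N}$ and put $w=w_1^*(W)w_2^*(W)$. Since $\alpha w_1^*(W)+\beta w_2^*(W)\ge2\sqrt{\alpha\beta w}$, it suffices to prove
$$\langle W,Y\rangle^2\le4n_0\sqrt r\,w. \tag{5}$$

The map $Z\mapsto Zg/\sqrt N$ embeds the norm $w_1$ isometrically in $L^1(\ell_\infty^d)$, and similarly for $w_2$. By the Hahn–Banach theorem, there are functions $u:\mathbb R^N\to\mathbb R^d$ and $v:\mathbb R^d\to\mathbb R^N$ with $\|u(\cdot)\|_1\le w_1^*(W)$, $\|v(\cdot)\|_1\le w_2^*(W)$ and
$$\mathbb E[u(g)g^{\mathsf T}]=\sqrt N\,W,\qquad\mathbb E[v(h)h^{\mathsf T}]=\sqrt d\,W^{\mathsf T}.$$

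Take any $\Gamma\in\mathbb R^{N\times d}$ with $\|\Gamma\|\le1$, and make $(g,h)$ jointly Gaussian with $\mathbb E[gh^{\mathsf T}]=\Gamma$. Let $h'$ be a standard Gaussian vector independent of both. For $|\rho|\le1/2$ define
$$\Phi(\rho)=\mathbb E\Big[u(g)^{\mathsf T}\,Y\,v\big(\rho h+\sqrt{1-\rho^2}\,h'\big)\Big].$$
Because the entries of $Y$ lie in $[-1,1]$, we have $|\Phi(\rho)|\le w$.

Choose a basis of maximal volume among the columns of $Y$. By Cramer's rule, $Y=LR^{\mathsf T}$, where $L,R$ have at most $r$ columns and entries in $[-1,1]$. Hence $\phi=L^{\mathsf T}u$ and $\psi=R^{\mathsf T}v$ satisfy $|\phi|\le\sqrt r\,w_1^*(W)$ and $|\psi|\le\sqrt r\,w_2^*(W)$. If $\psi_n$ is the degree-$n$ Hermite component of $\psi$, then
$$\Phi(\rho)=\sum_{n\ge0}c_n\rho^n,\qquad c_n=\mathbb E[\phi(g)^{\mathsf T}\psi_n(h)],\qquad|c_n|\le rw.$$
On $[-\frac12,\frac12]$, the terms of degree above $n_0$ contribute at most $rw2^{-n_0}\le w$. The remaining polynomial is therefore bounded by $2w$ there. Bernstein's inequality for its derivative at $0$ gives $|c_1|\le4n_0w$.

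Since $\psi_1(h)=\sqrt d\,R^{\mathsf T}W^{\mathsf T}h$ and $\mathbb E[h\mid g]=\Gamma^{\mathsf T}g$, we have $c_1=\sqrt{dN}\operatorname{tr}(\Gamma WY^{\mathsf T}W)$. Maximizing over $\Gamma$ yields
$$\|WY^{\mathsf T}W\|_*\le4n_0w/\sqrt{dN}.$$

Finally put $T=WY^{\mathsf T}$, so that $T^2=(WY^{\mathsf T}W)Y^{\mathsf T}$. The majorization inequalities of Weyl and Horn [18, Section 3.3], followed by Cauchy–Schwarz, give
$$|\operatorname{tr}T|\le\sum_i|\lambda_i(T^2)|^{1/2}\le\sum_i\big(\sigma_i(WY^{\mathsf T}W)\,\sigma_i(Y)\big)^{1/2}\le\big(\|WY^{\mathsf T}W\|_*\|Y\|_*\big)^{1/2}.$$
As $\operatorname{tr}T=\langle W,Y\rangle$ and $\|Y\|_*\le\sqrt{rdN}$, this proves (5). □

*Proof (Theorem 3).* Sudakov's inequality [19, Section 7.4] says that a set of Gaussian width at most $\alpha$ can be covered by at most $\exp(C_0\alpha^2/\delta^2)$ Euclidean balls of radius $\delta/2$, where $C_0$ is absolute. For $C_1$ large enough, Lemma 2 applies with $\alpha=\delta\sqrt{a/C_0}$ and $\beta=\delta\sqrt{b/C_0}$.

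Cover the rows of $Z_1/\sqrt N$ by at most $e^a$ such balls, and let $Q$ group the rows by ball. The mean of a cell minimizes the sum of squared distances to its members, so $\|(I-Q)Z_1\|_{\rm rms}\le\delta/2$. In the same way we find $P$ with $\|Z_2(I-P)\|_{\rm rms}\le\delta/2$. The triangle inequality finishes the proof. □

### B. The upper bound

*Proof (Lemma 1).* Suppose that $H$ does not depend on $\Omega_2$ and that $\|H\|_{\rm rms}^2\le v$. Since $|x-[x]_\tau|\le x^2/\tau$, the bias of $\operatorname{av}_v(H)$ as an estimate of $\theta_H(X)$ is at most $\delta$. Its variance is at most $v/m$, and its centered summands are bounded by $v/(\delta m)$. Bernstein's tail bound gives, for $t\ge6$,
$$\mathbb P\big(|\operatorname{av}_v(H)-\theta_H(X)|>(t+1)\delta\big)\le2e^{-t\delta^2m/v}. \tag{6}$$
Taking $v=1$ and $t=6$, and using (4), handles all $\hat\theta_H$. It also handles $\hat\theta_0=\operatorname{av}_1(X)$.

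Now fix a row frame $F$ and $M\in\mathcal N$. By (3),
$$\Lambda NE_1\le16\delta^2m^2. \tag{7}$$
The matrix Chernoff bound [20] concerns a sum of independent positive semidefinite $r\times r$ matrices of norm at most $B$, whose mean has norm at most $\mu$. It states that the sum has norm above $t\ge e\mu$ with probability at most $r(e\mu/t)^{t/B}$. Here $B=r/\delta^2$ and $\mu=qd$, so
$$\mathbb P(j\text{ bad})\le r\,2^{-\delta^2\Lambda/r}\le\delta/(2r^2). \tag{8}$$
The columns are independent, so $F$ is admissible with probability at least $1-e^{-\delta N/6}$.

Put $\mu_j=d^{-1}\sum_iX_{ij}f_i$. Then $|\mu_j|\le1$ and $\theta_{F,M}(X)=N^{-1}\sum_j\mu_j^{\mathsf T}M\mu_j$. With
$$z_{ij}=X_{ij}\,\mu_j^{\mathsf T}Mf_i,\qquad D_j=\sum_i(\xi_{ij}-q)z_{ij},$$
we have
$$\theta_{H^{F,M}}(X)-\theta_{F,M}(X)=\frac1m\sum_{j\text{ good}}D_j-\frac1N\sum_{j\text{ bad}}\mu_j^{\mathsf T}M\mu_j. \tag{9}$$
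The last term has absolute value at most $\delta$ when $F$ is admissible.

For the first term, the inequality $e^{y-y^2/2}\le1+y+y^2/2$, valid for all real $y$, gives
$$\mathbb E\exp\Big(tD_j-\frac{t^2}2\sum_i(\xi_{ij}+q)z_{ij}^2\Big)\le1\qquad(t\in\mathbb R).$$
We always have $q\sum_iz_{ij}^2\le qd\le\Lambda$, and on a good column $\sum_i\xi_{ij}z_{ij}^2\le\Lambda$. Hence, by (8),
$$\mathbb E\,e^{tD_j\mathbf 1\{j\text{ good}\}}\le e^{t^2\Lambda}+\mathbb P(j\text{ bad})\le e^{t^2\Lambda+1/r^2}.$$
Multiply over $j$ and optimize over $t$. By (7) and $N/r^2\le d\le E_1$,
$$\mathbb P\Big(\Big|\sum_{j\text{ good}}D_j\Big|>16\delta m\Big)\le2\exp\Big(-\frac{64\delta^2m^2}{\Lambda N}+E_1\Big)\le2e^{-3E_1}.$$
By (4), except with probability $2e^{-E_1}$, the expression (9) has absolute value at most $17\delta$ for all admissible $F\in\mathcal F$ and all $M\in\mathcal N$.

Next, $|\Omega_1|\le2m$ except with probability $e^{-m/3}$. A good column has $|S_j|^2\le\Lambda\sum_i\xi_{ij}$, so on this event
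$$\|H^{F,M}\|_{\rm rms}^2\le\frac1{N(qd)^2}\sum_{j\text{ good}}|S_j|^2\le\frac{2\Lambda N}m.$$
Condition on $\Omega_1$, and apply (6) with $v=2\Lambda N/m$ and $t=96$. By (7), its right side is at most $2e^{-3E_1}$. A union bound shows that every $\hat\theta_{F,M}$ is within $97\delta$ of $\theta_{H^{F,M}}(X)$, except with probability $2e^{-E_1}$. The total error is at most $114\delta$.

For column frames, the threshold is $\Lambda'=6qN+10\delta^{-3}r\log r$. Since $d\le N$, (3) gives $\Lambda'dE_1\le16\delta^2m^2$. With this in place of (7), the same proof applies. □

*Proof (Theorem 1).* Work on the event of Lemma 1.

For (i), fix in advance a matrix $Y\in\mathcal M_r$ with $\|X-Y\|_{\rm rms}\le\delta$. Each statistic of $Y$ is within $2\delta$ of that of $X$. So $Y$ is a witness provided its two fixed frames are admissible. By Lemma 1 and (2), the total failure probability is at most $1/d$.

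For (ii), let $Y$ be any witness, with the partitions and frames of Algorithm 1. Put $A=X/\sqrt{dN}$ and $B=Y/\sqrt{dN}$, both of Frobenius norm at most $1$. The tested statistics of $X$ and $Y$ differ by at most $234\delta$. Passing from the $\frac12$-nets to the unit balls gives
$$\big|\|A\|_F^2-\|B\|_F^2\big|+\|Q_2(A-B)P_2\|_F+\|F^{\mathsf T}(AA^{\mathsf T}-BB^{\mathsf T})F\|_*=O(\delta), \tag{10}$$
where all implied constants are absolute and independent of $c$.

Step 2 zeroed at most $\delta^2d$ rows of $F^\circ$. Since $X$ is bounded, $\|(F^\circ-F)^{\mathsf T}A\|_F\le2\delta$, and the same holds for $B$. Let $\Pi=F^\circ F^{\circ\mathsf T}$ be the projection onto the column space of $Q_1B$. It follows that
$$\|\Pi(AA^{\mathsf T}-BB^{\mathsf T})\Pi\|_*=O(\delta). \tag{11}$$

Decompose $B$ into orthogonal pieces $B_0+B_1+B_2+B_3$, where
$$B_0=Q_2BP_2,\qquad B_1=Q_1B(I-P_2),\qquad B_2=(I-Q_2)BP_1,$$
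$$B_3=(Q_2-Q_1)B(I-P_2)+(I-Q_2)B(I-P_1).$$
The two applications of Theorem 3 give $\|B_3\|_F\le2\delta$. By (10), $\langle A,B_0\rangle\ge\|B_0\|_F^2-O(\delta)$. It remains to align $B_1$ and $B_2$ with $A$.

Let $A_1=\Pi A(I-P_2)$, and note that $B_1=\Pi B(I-P_2)$. Put $G=A_1A_1^{\mathsf T}$ and $G'=B_1B_1^{\mathsf T}$. Then
$$G=\Pi AA^{\mathsf T}\Pi-(\Pi AP_2)(\Pi AP_2)^{\mathsf T},$$
and similarly for $G'$. Since $\Pi=\Pi Q_2$, equations (10) and (11) give $\|G-G'\|_*=O(\delta)$.

The matrix $A_1^{\mathsf T}B_1$ is supported on the range of $I-P_2$ on both sides. Its polar decomposition provides an orthogonal $V$ that fixes the range of $P_2$ pointwise and satisfies
$$\langle A,B_1V\rangle=\langle A_1,B_1V\rangle=\|A_1^{\mathsf T}B_1\|_*=\|G^{1/2}G'^{1/2}\|_*\ge\operatorname{tr}(G^{1/2}G'^{1/2}).$$
The Powers–Størmer inequality [21] states that $\|G^{1/2}-G'^{1/2}\|_F^2\le\|G-G'\|_*$. Therefore the last trace is at least
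$$\operatorname{tr}G'-\|G-G'\|_*=\|B_1\|_F^2-O(\delta).$$
Symmetrically, the column frame yields an orthogonal $U$ that fixes the range of $Q_2$ pointwise and satisfies $\langle A,UB_2\rangle\ge\|B_2\|_F^2-O(\delta)$.

Now $UBV=B_0+B_1V+UB_2+UB_3V$, so $\langle A,UBV\rangle\ge\|B\|_F^2-O(\delta)$. By (10),
$$\|A-UBV\|_F^2\le\|A\|_F^2-\|B\|_F^2+O(\delta)=O(\delta).$$
This is at most $\epsilon^2$ when $c$ is small enough. □

### C. The lower bound

We stack independent copies of the following random block. Let $\pi=(\pi_1,\dots,\pi_L)$ be positive weights with sum at most $1$. Draw independent uniform *prototypes* $x^1,\dots,x^L\in\{\pm1\}^n$. Independently, each of $N$ columns equals $\pm x^l$, with a uniform sign, with probability $\pi_l$. With the remaining probability it is a fresh uniform sign vector, which we call *noise*.

Let $\mathbb P_\pi$ be the law of the observations from this block, and put $\tau_j(\pi)=\sum_l\pi_l^j$. We first show that sparse observations reveal only these power sums. The method is small subgraph conditioning [22], which was applied to planted models in [23].

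**Lemma 3.** *Let $n\to\infty$ with $pn\to\lambda\in(0,1)$ and $p^2nN\to k^2\in(0,\infty)$. Let $\pi,\pi'$ be fixed, with all weights at most $\min\{1/2,1/(4k)\}$. Then*
$$\limsup\operatorname{TV}(\mathbb P_\pi,\mathbb P_{\pi'})^2\le\sum_{j\ge2}k^{2j}\big(\tau_j(\pi)-\tau_j(\pi')\big)^2.$$

*Proof.* Let $\mathbb Q$ be the law under which all observed signs are independent and uniform. Write $x=[x^1\cdots x^L]$. The event $\mathcal E=\{\|x\|^2\le2n\}$ has probability tending to $1$. Let $\mathcal L$ be the density with respect to $\mathbb Q$ of the part of $\mathbb P_\pi$ coming from $\mathcal E$.

*Second moment.* Given $x$, a column observed on $\omega$ with values $z$ has density
$$1+\sum_l\pi_l\sum_{\substack{\emptyset\ne S\subseteq\omega\\|S|\text{ even}}}\ \prod_{i\in S}x^l_iz_i .$$
If $\tilde x$ is an independent copy of $x$, orthogonality of the monomials in $z$ gives
$$\mathbb E_{\mathbb Q}\mathcal L^2=\mathbb E\Big[\mathbf 1\{x,\tilde x\in\mathcal E\}\Big(1+\sum_{l,l'}\pi_l\pi_{l'}\varphi_{ll'}\Big)^N\Big],$$
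where the base of the power is nonnegative and
$$\varphi_{ll'}=\tfrac12\prod_i(1+px_i^l\tilde x_i^{l'})+\tfrac12\prod_i(1-px_i^l\tilde x_i^{l'})-1.$$

The variables $g_{ll'}=\langle x^l,\tilde x^{l'}\rangle/\sqrt n$ converge jointly to independent standard Gaussians. Uniformly for bounded $g_{ll'}$, we have $N\varphi_{ll'}=\frac{k^2}2(g_{ll'}^2-1)+o(1)$. Also, once $pn\le1$,
$$\varphi_{ll'}\le\cosh(p\sqrt n\,g_{ll'})-1\le p^2n\,g_{ll'}^2 .$$
So the integrand is at most $\mathbf 1\{x\in\mathcal E\}\exp\big((\frac1{16}+o(1))\sum g_{ll'}^2\big)$.

For $x\in\mathcal E$ and a standard Gaussian $\zeta\in\mathbb R^L$,
$$\mathbb E_{\tilde x}e^{|x^{\mathsf T}\tilde x^{l'}|^2/(8n)}=\mathbb E_\zeta\mathbb E_{\tilde x}e^{\langle x\zeta,\tilde x^{l'}\rangle/(2\sqrt n)}\le\mathbb E_\zeta e^{|x\zeta|^2/(8n)}\le2^{L/2}.$$
Thus $\mathbb E[\mathbf 1\{x\in\mathcal E\}\exp(\frac18\sum g_{ll'}^2)]\le2^{L^2/2}$, and the integrand is uniformly integrable. Consequently
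$$\mathbb E_{\mathbb Q}\mathcal L^2\to\prod_{l,l'}\frac{e^{-k^2\pi_l\pi_{l'}/2}}{\sqrt{1-k^2\pi_l\pi_{l'}}}=\exp\sum_{j\ge2}\frac{k^{2j}\tau_j(\pi)^2}{2j}. \tag{12}$$

*Cycles.* View the observed positions as a bipartite graph. By the standard Poisson limit for sparse random graphs, its numbers of $2j$-cycles converge to independent Poisson variables with means $k^{2j}/(2j)$. Cycles of bounded length are vertex-disjoint with probability tending to $1$.

Under $\mathbb P_\pi$, the product of the signs around a $2j$-cycle is $1$ if its $j$ columns use the same prototype, and is uniform otherwise. Its mean is therefore $\tau_j(\pi)$. Vertex-disjoint cycles have independent products.

Let $\mathcal C_t$ list the numbers of positive and negative $2j$-cycles for $2\le j\le t$, and put $\nu_j=k^{2j}/(4j)$. The entries of $\mathcal C_t$ converge to independent Poisson variables, with means $\nu_j$ under $\mathbb Q$ and $\nu_j(1\pm\tau_j(\pi))$ under $\mathbb P_\pi$. So $\mathbb E_{\mathbb Q}[\mathcal L\mid\mathcal C_t]$ converges pointwise to the ratio of these Poisson laws. Fatou's lemma gives
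$$\liminf\mathbb E_{\mathbb Q}\big[\mathbb E_{\mathbb Q}[\mathcal L\mid\mathcal C_t]^2\big]\ge\exp\sum_{j=2}^t2\nu_j\tau_j(\pi)^2.$$
Comparing with (12), we see that $\mathcal L-\mathbb E_{\mathbb Q}[\mathcal L\mid\mathcal C_t]\to0$ in $L^2(\mathbb Q)$ when $n\to\infty$ and then $t\to\infty$.

The same holds for $\pi'$. Hence the limiting total variation is at most the supremum over $t$ of the total variation between the two Poisson laws of $\mathcal C_t$. By the Hellinger bound, its square is at most
$$\sum_{j\ge2}\sum_\pm\nu_j\Big(\sqrt{1\pm\tau_j(\pi)}-\sqrt{1\pm\tau_j(\pi')}\Big)^2.$$
All the $\tau_j$ here are at most $1/2$, and the claim follows. □

We next match power sums, as is done in lower bounds for support size [9, 24]. Here the match must be exact and the multiplicities must be integers.

**Lemma 4.** *Let $K\ge4$, $J\ge1$ and $L\ge2K^{8J}$ be integers. There are lists $\pi,\pi'$, each with at most $L$ positive weights bounded by $4(KJ)^2/L$, such that*
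$$\tau_1(\pi)=1,\qquad\tau_1(\pi')\le5/K^2,\qquad\tau_j(\pi)=\tau_j(\pi')\quad(2\le j\le J+1).$$

*Proof.* The Lagrange coefficients for the nodes $-J,\dots,J$, evaluated at $t=1/K$, are
$$c_i=\binom{J+t}{J+i}\binom{J-t}{J-i}=\frac{(-1)^i\,t}{t-i}\cdot\frac{\prod_{n=1}^J(n^2-t^2)}{(J+i)!\,(J-i)!}.$$
The last fraction lies in $(0,1]$ and is even in $i$. So for $1\le i\le J$, the numbers $e_i=c_i+c_{-i}$ satisfy
$$|e_i|\le\frac{2t^2}{i^2-t^2}\le\frac3{(Ki)^2},\qquad\sum_{i=1}^J|e_i|\le\frac5{K^2}.$$
Interpolating the monomial of degree $2j-2$ gives
$$1=\sum_{i=1}^Je_i(Ki)^{2j-2}\qquad(2\le j\le J+1). \tag{13}$$

For every integer $u$, the number $K^{2n}\binom{u/K}n$ is an integer. Indeed, the binomial coefficient is integral at each prime not dividing $K$, and any prime divides $n!$ at most $n$ times. Thus $K^{4J}e_i\in\mathbb Z$. Put
$$D=K^{4J+2}\operatorname{lcm}(1,\dots,J)^2,\qquad m_i=De_i/(Ki)^2\in\mathbb Z.$$
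The classical bound $\operatorname{lcm}(1,\dots,J)\le4^J$ gives $D\le K^{8J}$.

Form one list from $D$ ones, together with $|m_i|$ copies of $(Ki)^2$ for each negative $m_i$. Form a second list from $m_i$ copies of $(Ki)^2$ for each positive $m_i$. By (13), their power sums of orders $2,\dots,J+1$ agree. Each has at most $2D$ terms. The first has sum $\Sigma\ge D$, and the second has sum at most $5D/K^2$.

Repeat both lists $n_1=\lfloor L/(2D)\rfloor\ge L/(4D)$ times, and divide every term by $n_1\Sigma$. □

*Proof (Theorem 2).* Choose an integer $K\ge4$ with $5/K^2<\eta$. Put
$$c_\eta=K^{-122}/16,\qquad s=\lceil\kappa\rceil,\qquad L=\lfloor r/s\rfloor,\qquad J=\Big\lfloor\frac{\log r}{40\log K}\Big\rfloor.$$
For large $r$ we have $J\ge1$ and $L\ge r/(4\kappa)\ge r^{1/3}/4\ge2K^{8J}$. Take $\pi,\pi'$ from Lemma 4. For large $r$, their largest weight $\pi_{\max}$ is at most $1/2$.

Divide the rows into $s$ blocks whose sizes differ by at most one. Fill the blocks independently, using $\pi$ for $X_0$ and $\pi'$ for $X_1$. Since $\tau_1(\pi)=1$, the matrix $X_0$ contains no noise, and its rank is at most $sL\le r$.

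The matrix $X_1$ is the sum of a matrix of rank at most $r$ and its noise part $Z$. With probability tending to $1$, the noise occupies a fraction at least $1-5/K^2-o(1)$ of the entries. Given their locations, these entries are independent signs, so $\|Z\|=O(\sqrt N)$ with probability tending to $1$ [19, Section 4.4]. Then, for large $d$,
$$\operatorname{dist}_r(X_1)^2\ge\operatorname{dist}_{2r}(Z)^2\ge\frac{\|Z\|_F^2-2r\|Z\|^2}{dN}\ge1-\eta .$$

In each block, $pn\to\ell/s<1$. Using $\kappa\gamma=r^2/\kappa^2$, the parameter $k$ of Lemma 3 satisfies
$$k=\ell\sqrt{\gamma/s}\le\frac{c_\eta r}{\kappa\log^2r}\le\frac{4c_\eta L}{\log^2r}.$$
Hence $k\le L$ and $y:=k\pi_{\max}\le16c_\eta K^2=K^{-120}$. Both lists satisfy $k^j\tau_j\le ky^{j-1}$, and their power sums agree for $2\le j\le J+1$. By Lemma 3, the limiting total variation in one block is at most $2ky^{J+1}\le2Lr^{-3}$. Summing over the $s$ independent blocks gives at most $2r^{-2}\le1/r$. □

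## VI. Conclusions

For large bounded matrices, verifying that the rank is at most $r$ takes $(r^2d/N)^{1/3}$ random entries per column, up to logarithmic factors, whereas completion takes order $r$. The saving comes from the interaction of boundedness with low rank, which splits a matrix into a part with few distinct rows and a part with few distinct columns.

Our result concerns sample complexity. The test searches exhaustively for a witness, and condition (2) requires $d$ to be exponential in a power of $r$. Whether a polynomial saving persists for efficient tests, or when $d$ is polynomial in $r$, is left open. So are the factor $\log^3r$ between Theorems 1 and 2 and the best dependence on $\epsilon$.
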